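# ROBUST CLASSIFICATION UNDER BOUNDED-COVARIANCE NOISE AND OUTLIERS: A HIGH DIMENSIONAL THRESHOLD WITH A MATCHING LOW-DEGREE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study unsupervised classification of $n$ vectors from a centered mixture in dimension $p$, with $p/n\to c$. The noise law is unknown. It is only assumed independent of the labels, with second moment matrix at most $I_p$ and marginals satisfying a Lindeberg condition. A fraction $\varepsilon$ of the sample consists of arbitrary outliers, independent of the clean data. We construct a robust kernel, computed by one concave maximization, that achieves non-trivial classification when the largest between-class variance $\ell$ satisfies $(1-\varepsilon)\ell>1+\sqrt c$. For unequal noise scales, including elliptical noise with unknown bounded scatter, the condition becomes an explicit robustness-classification trade-off. For two symmetric classes and scales bounded away from zero, a lower bound against low-degree tests matches the condition. For small $\varepsilon$, no estimator can improve on it if the noise is white Gaussian up to scale, or if the scales are equal and $c\ge9$.

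*Index Terms*— Robust statistics; classification; heavy tails; phase transitions.

## 1. INTRODUCTION

Impulsive noise defeats ordinary spectral clustering, because a few samples capture the dominant eigenvectors. Couillet [1] showed that reweighting the samples by an M-estimator of scatter [2, 3, 4] restores a phase transition for elliptical mixtures. He observed that robustness must be traded against class information. He also asked whether this is the best way to process heavy-tailed noise, and how to protect classification against rare outliers. We address both questions in the minimax sense of Huber [5], by asking how much separation is needed against the worst noise and the worst outliers.

Known thresholds with exact constants concern structured noise. They cover independent entries [6, 7] and white noise of varying scale, for which Hong, Fessler and Balzano found the best weighted principal component analysis [8]. Random matrix analyses of M-estimators have been extended to outliers [9] and to concentrated vectors [10]. A second line of work handles arbitrary outliers [11], or noise of which only the covariance is bounded [12, 13], but does not locate the threshold exactly. For the stochastic block model, Ding, d'Orsi, Hua and Steurer [14] reach the clean threshold under a corrupted fraction that must shrink as the threshold is approached.

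Our main contribution is a guarantee with the exact constant, for a nonparametric class of noise laws and any fixed fraction of outliers. No limiting spectrum need exist in this class, so the usual random matrix computations are unavailable. We replace them by a leave-one-out inequality for a new estimator. Its weights solve an equation similar to Tyler's, in which the inverse scatter matrix is replaced by a resolvent at the *upper* edge of the spectrum.

Several ingredients are borrowed. The estimator uses the barrier function of Batson, Spielman and Srivastava [15], applied to heavy-tailed vectors in [16]. Leave-one-out analysis of M-estimators appears in [4, 17]. Comparing the value of a convex program with and without signal follows Montanari and Sen [18]. The converse bounds use hidden-direction distributions [19], the low-degree method [20] and conditioned second moments [21].

All proofs are collected in Section 5.

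## 2. MODEL AND PRELIMINARY RESULTS

We observe $x_1,\dots,x_n\in\mathbb R^p$, with $p/n\to c\in(0,\infty)$. Each $x_j$ comes with a nominal noise scale $t_j>0$. In the simplest case all $t_j$ equal $1$. For elliptical data they will be computed from the norms (Corollary 2).

There is an unknown set $\mathcal I$ of inliers, with $|\mathcal I|/n\to1-\varepsilon$ and $\varepsilon\in[0,1)$, such that

$$x_i=\mu_{a_i}+\sqrt{\tau_i}\,w_i,\qquad t_i=\tau_i,\qquad i\in\mathcal I .$$

We make the following assumptions.

**(A1)** The labels $a_i\in\{1,\dots,k\}$ are i.i.d. with fixed probabilities $\pi_a>0$, and $\sum_a\pi_a\mu_a=0$. The matrix $\Gamma=\sum_a\pi_a\mu_a\mu_a^{\mathsf T}$ has fixed norm $\ell>0$.

**(A2)** The $\tau_i$ are deterministic, and their empirical law converges weakly to a law $\mathcal T$ on $(0,\infty)$.

**(A3)** The $w_i$ are independent of each other and of the labels. Their laws are unknown and may vary with $i$. They satisfy $\mathbb E w_iw_i^{\mathsf T}\preceq I_p$ and, for every $x>0$,

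$$\max_{i}\sup_{\|u\|=1}\mathbb E\big[(u^{\mathsf T}w_i)^2\,1_{\{|u^{\mathsf T}w_i|>x\sqrt p\}}\big]\to0 .$$

For some $\sigma\in[0,1]$, we have $w_i=\sqrt\sigma\,g_i+w_i'$ with $g_i\sim\mathcal N(0,I_p)$ independent of $w_i'$.

**(A4)** The outliers $(x_j,t_j)_{j\notin\mathcal I}$ are arbitrary, but jointly independent of the random variables above.

The Lindeberg condition in (A3) holds whenever the marginals have a uniformly bounded moment of some order above $2$. The parameter $\sigma$ records a guaranteed white noise floor. The value $\sigma=0$ imposes nothing, and $\sigma=1$ means $w_i\sim\mathcal N(0,I_p)$. Assumption (A4) is oblivious contamination [22], which includes Huber's model. The outliers may depend on the means and on each other.

A *score function* is a continuous $s:(0,\infty)\to\mathbb R$ with $0<\inf s\le\sup s<\infty$. Given $s$ and $\delta\in(0,1)$, put

$$y_j=\frac{x_j}{\sqrt{p\,t_j}},\qquad s_j=s(t_j),\qquad\theta_j=(1+s_j)^2-1,$$

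and $Y=[y_1,\dots,y_n]$. Our kernel is $K=D^{\frac12}Y^{\mathsf T}YD^{\frac12}$, where $D=\mathrm{diag}(d_j)$ solves

$$d_j=\frac{\theta_j}{\delta+y_j^{\mathsf T}Ry_j},\qquad R=Q+\delta Q^2,\qquad Q=(I_p-YDY^{\mathsf T})^{-1}\succ0. \tag{1}$$

Define $\varphi$ on $(0,\infty)$ by $\varphi(q+\delta q^2)=\log q+2\delta q$ for $q>0$.

**Theorem 1 (Existence and Uniqueness)** *For any data, (1) has exactly one solution. The matrix $R$ maximizes, over positive definite matrices, the strictly concave function*

$$\mathcal L(R)=\sum_{j=1}^n\theta_j\log(\delta+y_j^{\mathsf T}Ry_j)+\operatorname{tr}\varphi(R)-\operatorname{tr}R .$$

*Moreover $\operatorname{tr}R\le\Theta p$, where $\Theta=(1+\frac1p\sum_j\theta_j)/(1-\delta)$.*

We write $u_1,u_2,\dots$ for the unit eigenvectors of $YDY^{\mathsf T}$, by decreasing eigenvalue. They are also the ordered eigenvectors of $R$. The dominant ones are obtained from those of $K$ by applying $YD^{\frac12}$ and normalizing.

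## 3. MAIN RESULTS

Let $h(t)=\sigma+\ell/t$, and define

$$\Delta(s)=\frac{1-\varepsilon}{c}\int\big[2(h-1)s-s^2\big]\,d\mathcal T-\frac{\varepsilon}{c}\big(2\|s\|_\infty+\|s\|_\infty^2\big),\qquad\Delta=\sup_s\Delta(s).$$

**Theorem 2 (Informative Eigenvectors)** *Assume (A1)–(A4) and $\Delta(s)>1$. For every small enough $\delta$ there are $\eta>0$ and an integer $r$ such that, with probability tending to one,*

$$\operatorname{tr}(\Gamma R)\ge\eta p\qquad\text{and}\qquad\sum_{l=1}^ru_l^{\mathsf T}\Gamma u_l\ge\eta .$$

*The first inequality also holds for every $R'\succ0$ with $\mathcal L(R')\ge\max\mathcal L-\eta p$. The constants depend only on $c,\varepsilon,\ell,\sigma,\mathcal T,(\pi_a),s$ and $\delta$.*

Thus one of a bounded number of dominant eigenvectors separates the class means by a non-vanishing amount. Several eigenvectors must be allowed in general, since the outliers may imitate a second mixture. An approximate maximizer with trace at most $\Theta p$ suffices, and convex optimization provides one in polynomial time.

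The estimator also labels the sample itself. Let $Q_{(j)}$ solve (1) with sample $j$ removed, and draw one independent vector $\mathsf g\sim\mathcal N(0,I_p)$.

**Corollary 1 (Non-trivial Clustering)** *In the setting of Theorem 2, let the inliers have means $b_i\mu$, with uniform signs $b_i$. The soft labels $\hat b_j=\tanh(y_j^{\mathsf T}Q_{(j)}\mathsf g)$ satisfy*

$$\liminf\ \mathbb E\Big|\frac1{|\mathcal I|}\sum_{i\in\mathcal I}b_i\hat b_i\Big|>0 .$$

For the noise model of [1], neither the scales nor the scatter matrix need be known.

**Corollary 2 (Unknown Scatter and Scales)** *Assume (A1), (A2) and (A4), with unobserved scales. Let $w_i=C^{\frac12}\tilde w_i$, with the $\tilde w_i$ independent of each other and of the labels, and standard Gaussian or uniform on $\sqrt p\,\mathcal S^{p-1}$. Suppose $\sigma I_p\preceq C\preceq I_p$ and $\operatorname{tr}C\ge\chi_0p$ for a constant $\chi_0>0$. Let $\Delta(s)>1$, with $s$ uniformly continuous in $\log t$. Then there is a finite grid, independent of $p$ and $C$, such that the two inequalities of Theorem 2 hold with $t_j=\|x_j\|^2/(\chi p)$ for some $\chi$ in the grid. (Zero vectors may be given any scale.)*

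The best score function is explicit.

**Proposition 1 (The Trade-off)** *If $\int t^{-1}\mathcal T(dt)=\infty$, then $\Delta=\infty$. Otherwise, for $\varepsilon>0$, let $\kappa$ be the smallest nonnegative number with*

$$(1-\varepsilon)\int(h-1-\kappa)_+\,d\mathcal T\le\varepsilon(1+\kappa). \tag{2}$$

*Then, with $s_\star=\min\{(h-1)_+,\kappa\}$,*

$$\Delta=\frac1c\Big[(1-\varepsilon)\int s_\star^2\,d\mathcal T+\varepsilon\kappa^2\Big]. \tag{3}$$

*This value is approached by the scores $\max\{s_\star,x\}$ as $x\downarrow0$. For $\varepsilon=0$, $\Delta=c^{-1}\int(h-1)_+^2\,d\mathcal T$.*

**Remark 1 (Reading the threshold)**

- *Equal scales.* For $\mathcal T=\delta_1$, the condition $\Delta>1$ reads
$$(1-\varepsilon)(\ell+\sigma)>1+\sqrt c. \tag{4}$$
The constant score $s=\sqrt c$ then works, whatever $\ell$, $\sigma$ and $\varepsilon$ are.
- *Clean white noise.* For $\varepsilon=0$ and $\sigma=1$ we recover the threshold $\ell^2\int t^{-2}\mathcal T(dt)>c$ of [8].
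- *The role of robustness.* Quiet samples are the most informative, so outliers gain most by imitating them. The optimal score is therefore capped at $\kappa$, much as Huber's robust test clips a likelihood ratio [23]. All sufficiently quiet samples are treated alike, as in Tyler's estimator, while louder ones receive decreasing scores.
- *Very quiet samples.* If $\mathcal T$ has a density bounded below near zero, as for the modulus of a Student variable, then $\Delta=\infty$. Classification is then non-trivial for every $\ell>0$ and every $\varepsilon<1$.

We turn to the converse. A *Gaussian instance* is built as follows. Draw $e$ uniformly on the unit sphere. Given $e$, the pairs $(x_j,t_j)$ are i.i.d. With probability $\varepsilon$, a pair follows an outlier law that may depend on $e$. Otherwise $t\sim\mathcal T$ and $x\sim\mathcal N(\pm\sqrt\ell\,e,\,tC)$, with a uniform sign and a matrix $\sigma I_p\preceq C\preceq I_p$ depending on $e$. Conditionally on $e$, $\mathcal I$ and the scales, (A1)–(A4) hold almost surely.

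We write $\mathbb P$ for the law of the data. We write $\mathbb P_0$ for the law with the same scales and pure noise $x_j\sim\mathcal N(0,t_jI_p)$.

**Theorem 3 (Converse Bounds)** *Let the support of $\mathcal T$ be bounded away from zero, and let $\Delta<1$.*

*(i) There are a Gaussian instance and constants $\eta,M>0$ such that, for large $p$,*
$$\mathbb E_{\mathbb P}F\le M\,(\mathbb E_{\mathbb P_0}F^2)^{1/2}$$
*for every polynomial $F$ of degree at most $\eta p$ in the $x_j$, with coefficients depending on the $t_j$. When $\varepsilon=0$, the matrix $C$ is here allowed to depend on $t$.*

*(ii) Suppose that $\sigma=1$, or that $\mathcal T=\delta_1$ and $c\ge9(1-\sigma)^2$. There is $\varepsilon_0(c,\mathcal T)>0$ such that, if $\varepsilon\le\varepsilon_0$, some Gaussian instance has $\mathbb E(\hat u^{\mathsf T}e)^2\to0$ for every estimator $\hat u$ of unit norm.*

**Remark 2 (Strength of the converse)** In the cases of part (ii), $\Delta=1$ is the exact minimax threshold for estimating the class direction, with no restriction on computation. Elsewhere we prove only part (i). It is a testing bound of the kind commonly taken as evidence of computational hardness [20], but it is not a proof of hardness, and such evidence can fail [24].

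## 4. CONCLUDING REMARKS

In the sense of Theorems 2 and 3, Gaussian noise is least favorable among all laws satisfying (A3). Heavy tails and dependent coordinates do not move the worst-case threshold. Outliers do move it, by the amount given in (2) and (3).

We have not determined the best misclassification rate above the threshold, nor the information-theoretic threshold outside Theorem 3(ii). Outliers chosen after seeing the inliers are not covered. The Lindeberg condition is used only once, in Lemma 2, and we do not know whether it can be dropped.

## 5. PROOFS

The letter $M$ denotes constants that may change from line to line. They do not depend on $p$, on the outliers, or on the auxiliary parameters $\zeta,L,\lambda,\Lambda$ of Section 5.3.

### 5.1. Proof of Theorem 1

We prove a slightly more general statement. For $J\succeq I_p$, let $\mathcal L_J(R;Y)$ be $\mathcal L(R)$ with $\operatorname{tr}R$ replaced by $\operatorname{tr}JR$.

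We have $\varphi'(q+\delta q^2)=1/q$, so $\varphi$ is increasing and strictly concave. It tends to $-\infty$ at zero and grows like a square root. Hence $\mathcal L_J$ has a unique critical point, which is its maximizer. With $R=Q+\delta Q^2$ and $d_j$ as in (1), the critical point equation is

$$Q^{-1}=J-YDY^{\mathsf T}. \tag{5}$$

Multiplying by $R$ and taking traces gives

$$\operatorname{tr}JR=p+\delta\operatorname{tr}Q+\sum_jd_jy_j^{\mathsf T}Ry_j\le p+\delta\operatorname{tr}JR+\sum_j\theta_j .$$

This proves the first of the following bounds. The other two follow from the formula for $d_j$.

$$\operatorname{tr}JR\le\Theta p,\qquad d_j\le\theta_j/\delta,\qquad d_j\|Qy_j\|^2\le\theta_j/\delta. \tag{6}$$

Theorem 1 is the case $J=I_p$. ∎

### 5.2. Removing one sample

Fix $J\succeq I_p$ and an index $i$ with $y=y_i\neq0$. Let $R_0,Q_0,d_j^0$ be the solution without sample $i$. It also satisfies (6). Put

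$$\alpha=d_iy^{\mathsf T}Qy,\quad\beta=\delta d_i\|Qy\|^2,\quad\alpha_0=d_iy^{\mathsf T}Q_0y,\quad\beta_0=\delta d_i\|Q_0y\|^2,\quad\rho=\alpha/\alpha_0 .$$

Note that $\alpha+\beta=\theta_i-\delta d_i$. For $j\ne i$ put $\gamma_j=(1-d_j/d_j^0)_+$, and let

$$\omega=d_i\sum_{j\ne i}\gamma_j\,d_j^0\,(y_j^{\mathsf T}Q_0y)^2 .$$

**Lemma 1** *For any data,*

$$\frac{(\rho-1)^2}{\rho}+\frac{1+\rho}{\alpha}\big(\sqrt\beta-\sqrt{\beta_0}\big)^2\le\alpha+\beta-\alpha_0-\beta_0\le\theta_i, \tag{7}$$

$$\alpha_0^2\le\alpha(\alpha_0-\alpha_0^2+\omega), \tag{8}$$

$$\sum_{j\ne i}\gamma_j^2\le M,\qquad y^{\mathsf T}Ry\le M\,y^{\mathsf T}R_0y,\qquad\|Q-Q_0\|_F^2\le M\sqrt p. \tag{9}$$

*Proof.* By (5),

$$Q_0^{-1}-Q^{-1}=d_iyy^{\mathsf T}+\sum_{j\ne i}(d_j-d_j^0)y_jy_j^{\mathsf T}. \tag{10}$$

Take the trace against $R-R_0$, and use $y_j^{\mathsf T}(R-R_0)y_j=\theta_j(1/d_j-1/d_j^0)$. With $W=Q-Q_0$, this gives

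$$\operatorname{tr}\big(QQ_0^{-1}+Q_0Q^{-1}-2I_p\big)+\delta\operatorname{tr}W(Q^{-1}+Q_0^{-1})W+\sum_{j\ne i}\theta_j\frac{(d_j-d_j^0)^2}{d_jd_j^0}=\alpha+\beta-\alpha_0-\beta_0 .$$

All three terms on the left are nonnegative.

The first term is the sum of $(x-1)^2/x$ over the eigenvalues $x$ of $Q_0^{-1}Q$. The ratio $\rho$ lies between the extreme eigenvalues, so by convexity this term is at least $(\rho-1)^2/\rho$.

In the second term, use $Q^{-1}\succeq yy^{\mathsf T}/y^{\mathsf T}Qy$, the same bound for $Q_0$, and $\|Wy\|\ge\big|\|Qy\|-\|Q_0y\|\big|$. This proves (7).

The third term is at least $\sum_j\theta_j\gamma_j^2$, which gives the first bound in (9). By (7), $\rho\le2+\theta_i$ and $\beta\le2\beta_0+2\theta_i\alpha$, which gives the second. The second term is at least $\delta\|W\|_F^2/\|Q\|$, and $\|Q\|^2\le\Theta p/\delta$, which gives the third.

Finally, the Cauchy–Schwarz inequality gives $(y^{\mathsf T}Q_0y)^2\le(y^{\mathsf T}Qy)(y^{\mathsf T}Q_0Q^{-1}Q_0y)$. Substituting (10) for $Q^{-1}$ and multiplying by $d_i^2$ gives (8). ∎

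The next lemma produces the exact constant.

**Lemma 2** *Let $J$ and the $\theta_j$ be deterministic. Suppose that $y_i$ is independent of the other columns, that $\mathbb Ey_iy_i^{\mathsf T}\preceq I_p/p$, and that $\sqrt p\,y_i$ satisfies the Lindeberg condition of (A3). Then $\phi_i=d_i(1+d_iy_i^{\mathsf T}Qy_i)$ satisfies*

$$\mathbb E\phi_i\ge\frac{2s_i}{\Theta+\delta}-o(1),$$

*uniformly in $i$ and in the other columns.*

*Proof.* We first show that $\mathbb E\omega\to0$. Let $X_j=(d_j^0)^{1/2}y_j^{\mathsf T}Q_0y$. By (6), $X_j$ is the inner product of $y$ with an independent vector of norm at most $M$. Hence $\mathbb E\sum_jX_j^2\le M$, and $\mathbb E\sum_jX_j^21_{\{|X_j|>x\}}\to0$ for each $x>0$. By (9) and $\gamma_j\le1$,

$$\omega\le Mx\Big(\sum_jX_j^2\Big)^{1/2}+M\sum_jX_j^21_{\{|X_j|>x\}} .$$

Letting $p\to\infty$ and then $x\to0$ proves the claim.

We next show that (7) and (8) imply

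$$(1+\alpha)(\alpha_0+\beta_0)\ge\alpha+\frac{\beta}{1+\alpha}-\epsilon(\omega), \tag{11}$$

for a bounded deterministic function $\epsilon\ge0$ with $\epsilon(\omega)\to0$ as $\omega\to0$.

Suppose first that $\omega=0$. Then (8) says $\rho\ge1+\alpha$. Since $\alpha-\alpha_0=\alpha(\rho-1)/\rho$, inequality (7) gives

$$\frac{\rho-1}{\rho}(\rho-1-\alpha)\le\beta-\beta_0-\frac{2+\alpha}{\alpha}\big(\sqrt\beta-\sqrt{\beta_0}\big)^2 .$$

The left side is at least $\frac\alpha\rho(\rho-1-\alpha)=\alpha-(1+\alpha)\alpha_0$. The right side equals

$$(1+\alpha)\beta_0-\frac\beta{1+\alpha}-\frac{2+\alpha}\alpha\Big(\sqrt{(1+\alpha)\beta_0}-\sqrt{\tfrac{\beta}{1+\alpha}}\Big)^2 .$$

So (11) holds without error term.

The general case follows by compactness. By (7), the numbers $\alpha,\beta,\alpha_0,\beta_0,\rho,1/\rho$ are bounded. Take any convergent sequence of such tuples with $\omega\to0$. If the limit has $\alpha>0$, it satisfies (7) and (8) with $\omega=0$. If it has $\alpha=0$, then (7) forces $\beta=\beta_0$. In both cases the limit satisfies (11) without error term.

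By the arithmetic-geometric mean inequality,

$$\alpha+\frac\beta{1+\alpha}=(1+\alpha)+\frac{1+\alpha+\beta}{1+\alpha}-2\ge2\sqrt{1+\theta_i-\delta d_i}-2\ge2s_i-\delta d_i .$$

The left side of (11) is $\phi_i\,y^{\mathsf T}R_0y$, and $d_i\le\phi_i$. Therefore

$$\phi_i\ge\frac{2s_i}{\delta+y^{\mathsf T}R_0y}-\frac{\epsilon(\omega)}\delta .$$

This also holds if $y=0$, since then $\phi_i=\theta_i/\delta$. Finally $\mathbb E\,y^{\mathsf T}R_0y\le\Theta$ by independence and (6), and Jensen's inequality concludes. ∎

### 5.3. Proof of Theorem 2

**Step 1: reduction.** Choose a small $\tau_0>0$ that is not an atom of $\mathcal T$. Declare the inliers with $\tau_i<\tau_0$ to be outliers, and condition on all outliers. The numbers $h_i=h(\tau_i)$, $i\in\mathcal I$, are now bounded, and all $\theta_j$ are deterministic.

Outliers have $\theta_j\le2\|s\|_\infty+\|s\|_\infty^2$. Since $\Delta(s)>1$, for small $\tau_0$ we get

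$$\liminf\Big[\frac2p\sum_{i\in\mathcal I}h_is_i-\frac1p\sum_{j=1}^n\theta_j\Big]>1,$$

uniformly in the outliers. So there is $\eta_0>0$ such that, for all small $\delta$ and large $p$,

$$\frac2p\sum_{i\in\mathcal I}h_is_i\ge(1+\eta_0)(\Theta+\delta). \tag{12}$$

Let $e$ be a dominant unit eigenvector of $\Gamma$. Write $y_j=z_j+m_j$, with $m_j=0$ for outliers and

$$m_i=\frac1{\sqrt p}\Big(\frac{\mu_{a_i}}{\sqrt{\tau_i}}+\sqrt\sigma\,(e^{\mathsf T}g_i)\,e\Big),\qquad i\in\mathcal I .$$

The $m_i$ are centered, independent, independent of $Z=[z_1,\dots,z_n]$, and lie in the range of $\Gamma$. The inlier columns of $Z$ satisfy the hypotheses of Lemma 2.

We have $m_im_i^{\mathsf T}\preceq\frac Mp(1+|e^{\mathsf T}g_i|)^2\,\Gamma$. Hence, for all $R\succeq0$,

$$\sum_j\|R^{\frac12}m_j\|\le MN\sqrt{\operatorname{tr}(\Gamma R)/p},\qquad N=\sum_{i\in\mathcal I}(1+|e^{\mathsf T}g_i|). \tag{13}$$

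We use (13) together with the fact that $x\mapsto\log(\delta+\|x\|^2)$ is $\delta^{-1/2}$-Lipschitz.

For a large constant $\Lambda$, let $J=I_p+\Lambda\Gamma$, and define

$$V=\max_R\mathcal L(R),\qquad\bar V=\max_R\mathcal L_J(R;Z).$$

We show that $V-\bar V$ is of order $p$, and that this forces alignment with $\Gamma$.

**Step 2: a test vector.** In Steps 2 and 3, $\bar R,Q,D,\phi_i$ refer to the problem defining $\bar V$, so they depend only on $Z$. Put $S=ZDZ^{\mathsf T}\prec J$. By (6), $\operatorname{tr}\Gamma\bar R\le\Theta p/\Lambda$.

Let $\Pi$ be the projector on $\ker\Gamma$, so that $\|\Pi S\Pi\|\le1$. For $\zeta\in(1,2)$, let $B=\Pi(\zeta I_p-\Pi S\Pi)^{-1}\Pi$.

We compare $B$ with $Q$ through $Q'=(Q^{-1}+(\zeta-1)I_p)^{-1}$. First, $0\preceq Q-Q'\preceq(\zeta-1)Q^2$. Second, by block inversion, $Q'-B$ is nonnegative, of rank at most $k$ and of norm at most $1/(\zeta-1)$. So $Q\succeq B$, and by (6),

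$$\sum_jd_jz_j^{\mathsf T}(Q-B)z_j\le M(\zeta-1)p+\frac{k\|J\|}{\zeta-1}. \tag{14}$$

Let $f\in\mathbb R^n$ have entries $f_j=e^{\mathsf T}m_j$, so that $\mathbb Ef_i^2=h_i/p$ for $i\in\mathcal I$. Define

$$\xi=BZDf,\qquad v=e+\xi,\qquad\psi=D^{\frac12}(f+Z^{\mathsf T}\xi).$$

Since $\xi\in\ker\Gamma$,

$$\|v\|^2=1+\|\xi\|^2,\qquad\sqrt{d_j}\,y_j^{\mathsf T}v=\sqrt{d_j}\,z_j^{\mathsf T}e+\psi_j .$$

Let $H=D^{\frac12}Z^{\mathsf T}\Pi ZD^{\frac12}$, so that $0\preceq H\preceq I_n$. Let

$$G=I_n+D^{\frac12}Z^{\mathsf T}BZD^{\frac12}=\zeta(\zeta I_n-H)^{-1}.$$

Then $\psi=GD^{\frac12}f$ and $\|\xi\|^2=f^{\mathsf T}D^{\frac12}H(\zeta I_n-H)^{-2}D^{\frac12}f$. For $x\in[0,1]$ we have $(\zeta^2-x)/(\zeta-x)^2\ge\zeta/(\zeta-x)$. Therefore $\|\psi\|^2-\|\xi\|^2\ge f^{\mathsf T}D^{\frac12}GD^{\frac12}f$.

Average first over $f$, and then use (14), Lemma 2 and (12):

$$\mathbb E\big[\|\psi\|^2-\|v\|^2\big]\ge\frac1p\sum_{i\in\mathcal I}h_i\,\mathbb E\big[d_i(1+d_iz_i^{\mathsf T}Bz_i)\big]-1\ge\eta_0-M(\zeta-1)-o(1). \tag{15}$$

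**Step 3: the gain.** Evaluate $\mathcal L$ at $\bar R+\lambda p\,vv^{\mathsf T}$, for a small $\lambda>0$. Adding this rank-one term does not decrease $\operatorname{tr}\varphi$, and $\operatorname{tr}\bar R\le\operatorname{tr}J\bar R$. By (13), replacing $y_j^{\mathsf T}\bar Ry_j$ by $z_j^{\mathsf T}\bar Rz_j$ in the logarithms costs at most $MN/\sqrt\Lambda$. Since $\delta+z_j^{\mathsf T}\bar Rz_j=\theta_j/d_j$, we obtain

$$V-\bar V\ge\sum_j\theta_j\log\Big(1+\frac{\lambda p\,d_j(y_j^{\mathsf T}v)^2}{\theta_j}\Big)-\lambda p\|v\|^2-\frac{MN}{\sqrt\Lambda}. \tag{16}$$

For $x\ge0$ and $L>0$, we have $\theta_j\log(1+\lambda x/\theta_j)\ge\lambda\min\{x,L\}-M\lambda^2L^2$.

We also need the following fact. If $X$ is centered and $L\ge32\,\mathbb EX^2$, then for every real $b$,

$$\mathbb E\min\{(b+X)^2,L\}\ge\mathbb EX^2-16\,\mathbb EX^4/L. \tag{17}$$

If $|b|\le\sqrt L/2$, this holds because $(b+X)^2\le16X^4/L$ on the event $(b+X)^2>L$. If $|b|>\sqrt L/2$, the left side is at least $\frac L{16}\mathbb P(|X|\le\sqrt L/4)\ge\frac L{16}-\mathbb EX^2\ge\mathbb EX^2$.

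Apply (17), given $Z$, to $X=\sqrt p\,\psi_j$ and $b=\sqrt{pd_j}\,z_j^{\mathsf T}e$. Here $X$ is a combination of the independent centered variables $\sqrt p\,f_i$, which have bounded fourth moments. Its coefficient vector has norm at most $M/(\zeta-1)$. Hence $\mathbb E[X^4\mid Z]\le M(\zeta-1)^{-4}$.

For $L$ large enough, (15) and (16) now give

$$\frac{\mathbb E(V-\bar V)}p\ge\lambda\Big[\eta_0-M(\zeta-1)-\frac{M}{(\zeta-1)^4L}-M\lambda L^2\Big]-\frac M{\sqrt\Lambda}-o(1).$$

Choose $\zeta$, $L$, $\lambda$ and $\Lambda$, in this order. We obtain $\mathbb E(V-\bar V)\ge3\eta_1p$ for some $\eta_1>0$ and all large $p$.

**Step 4: concentration.** Let $V_{(i)}$ be the maximum of $\mathcal L$ without inlier $i$, and $R_0$ its maximizer. Evaluating each problem at the maximizer of the other, and using (9),

$$\theta_i\log\delta\le V-V_{(i)}\le\theta_i\log(\delta+My_i^{\mathsf T}R_0y_i).$$

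Since $\mathbb E\,y_i^{\mathsf T}R_0y_i\le M$, we get $\mathbb E(V-V_{(i)})^2\le M$. The Efron–Stein inequality gives $\operatorname{Var}V\le\sum_i\mathbb E(V-V_{(i)})^2\le Mp$. The same argument applies to $\bar V$. So, with probability tending to one, $V-\bar V\ge2\eta_1p$ and $N\le2n$.

**Step 5: conclusion.** On this event, let $\mathcal L(R')\ge V-\eta_1p$, and put $x=\operatorname{tr}(\Gamma R')/p$. By (13),

$$\bar V+\eta_1p\le\mathcal L(R')\le\mathcal L_J(R';Z)+p(\Lambda x+M\sqrt x)\le\bar V+p(\Lambda x+M\sqrt x).$$

Hence $x\ge\eta_2$ for a constant $\eta_2>0$.

The $l$-th eigenvalue of $R$ is at most $\Theta p/l$, and $\operatorname{tr}\Gamma\le k\ell$. Therefore

$$\eta_2\le\Theta\sum_{l\le r}u_l^{\mathsf T}\Gamma u_l+\Theta k\ell/r .$$

Since $\Theta$ is bounded, a large constant $r$ completes the proof. ∎

### 5.4. Proofs of the corollaries and of Proposition 1

*Corollary 1.* Let $v=Q\mathsf g/\sqrt p$ and $v_i=Q_{(i)}\mathsf g/\sqrt p$. Given the data, $\mu^{\mathsf T}v$ is centered Gaussian with variance $\|Q\mu\|^2/p$. By Theorem 2 and $\|Q\|\le M\sqrt p$, this variance is bounded below with probability tending to one. By (9), $\mathbb E(\mu^{\mathsf T}v-\mu^{\mathsf T}v_i)^2\to0$. So, uniformly in $i$, $|\mu^{\mathsf T}v_i|$ is bounded away from zero in probability, and $\mu^{\mathsf T}v_i$ has the sign of $\mu^{\mathsf T}v$ with probability tending to one.

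The variables $b_i$, $w_i$ and $v_i$ are independent. With $A_i=|\mu^{\mathsf T}v_i|/\sqrt{\tau_i}$,

$$\mathbb E\big[b_i\hat b_i\operatorname{sign}(\mu^{\mathsf T}v_i)\big]=\tfrac12\mathbb E\big[\tanh(w_i^{\mathsf T}v_i+A_i)-\tanh(w_i^{\mathsf T}v_i-A_i)\big].$$

This is nonnegative. Since $\mathbb E(w_i^{\mathsf T}v_i)^2\le\Theta/\delta$, it is bounded below for all $i$ with $\tau_i$ below a fixed large constant. Summing over $i$ concludes. ∎

*Corollary 2.* Take $\tau_0$ as in Step 1. The outliers, including those declared there, keep their computed scales.

Consider Gaussian noise, which satisfies (A3). By the Hanson–Wright inequality, $\|x_i\|^2/(\tau_i\operatorname{tr}C)\to1$ in probability, uniformly over the remaining inliers. Given $x>0$, a fine grid of $[\chi_0,1]$ therefore contains a $\chi$ for which $\log t_i$ and $\theta_i$ are within $x$ of their ideal values.

The inlier columns of $Y$ form a matrix of bounded norm, with probability tending to one. So $\sum_{i\in\mathcal I}|\log(\delta+y_i^{\mathsf T}Ry_i)|=O(p)$ uniformly over $\operatorname{tr}R\le Mp$. On this set, which contains both maximizers, the computed and ideal objectives differ by $O(xp)$. For small $x$, the computed $R$ is thus an approximate maximizer in the sense of Theorem 2, and Step 5 applies.

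For spherical noise, write $\tilde w_i=\sqrt p\,\tilde g_i/\|\tilde g_i\|$ with $\tilde g_i$ standard Gaussian. Up to a factor $1+o(1)$, $x_i$ is then a Gaussian sample shifted by $o(1)\mu_{a_i}$. By the Lipschitz bound of Step 1, this changes the objective by $o(p)$ on the same set. ∎

*Proposition 1.* If $\int t^{-1}\mathcal T(dt)=\infty$, every score has $\Delta(s)=\infty$. Otherwise, under the constraint $0\le s\le\kappa'$, the integrand of $\Delta(s)$ is maximized by $s=\min\{(h-1)_+,\kappa'\}$. It then equals $s^2+2\kappa'(h-1-\kappa')_+$.

Charging the outliers $\varepsilon(2\kappa'+\kappa'^2)/c$, we obtain a concave function of $\kappa'$ with derivative

$$\frac2c\Big[(1-\varepsilon)\int(h-1-\kappa')_+\,d\mathcal T-\varepsilon(1+\kappa')\Big].$$

For $\varepsilon>0$ it is maximal at $\kappa$, where either $\kappa=0$ or (2) is an equality. This gives (3). For $\varepsilon=0$, let $\kappa'\to\infty$. The approximation by positive scores follows by dominated convergence. ∎

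### 5.5. Proof of Theorem 3

In all our instances $t$ has a law $\nu$ that does not depend on $e$. Given $t$, the vector $x/\sqrt t$ is standard Gaussian on $e^\perp$, and its coordinate along $e$ is independent, with a symmetric law $A_t$.

Let $\hat A_{t,m}$ be the integral of the $m$-th normalized Hermite polynomial against $A_t$, and put

$$\Psi_t(q)=\sum_m\hat A_{t,m}^2q^m.$$

For two directions with $q=e^{\mathsf T}e'$, the degree-$m$ Hermite coefficients of the two laws on $\mathbb R^p$ have inner product $\hat A_{t,m}^2q^m$ [19].

**The instance.** Let $\varepsilon>0$, $\kappa'\ge\kappa$ and $s=\min\{(h-1)_+,\kappa'\}$. Take $C=I_p-(1-\sigma)ee^{\mathsf T}$, so that normalized inliers have second moment $h(t)$ along $e$. There are two kinds of outliers.

- The first kind has coordinate zero along $e$. Its scales have measure $(1-\varepsilon)\frac{(h-1-\kappa')_+}{1+\kappa'}\,d\mathcal T$. By (2), its total mass is $\varepsilon-\varepsilon'$ for some $\varepsilon'\ge0$, and $\varepsilon'>0$ when $\kappa'>\kappa$.
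- The second kind is present when $\varepsilon'>0$. Its scales have measure $\varepsilon'\,d\mathcal T$, and its coordinate along $e$ is centered Gaussian with variance $1+s+(1-\varepsilon)(1-h)_+/\varepsilon'$.

If $\varepsilon'>0$ or $h\ge1$, then $A_t$ has second moment $1+s(t)$. Therefore

$$\hat A_{t,2}^2=\frac{s(t)^2}2,\qquad\int s^2\,d\nu\le(1-\varepsilon)\int s^2\,d\mathcal T+\varepsilon\kappa'^2. \tag{18}$$

For $\varepsilon=0$, take $s=(h-1)_+$ and $C=I_p-\min\{1-\sigma,\ell/t\}ee^{\mathsf T}$. Again $A_t$ has second moment $1+s(t)$.

**Part (i).** For $\varepsilon>0$, take $\kappa'$ slightly above $\kappa$. By Proposition 1 and (18), $\int s^2d\nu<c$ in both cases.

Each $A_t$ is a mixture of Gaussians with bounded means and variances, so $|\hat A_{t,m}|\le M^m$. Hence $\Psi=\int\Psi_t\,d\nu$ satisfies $\Psi(q)^n\le\exp(\Delta'pq^2/2)$ for $|q|\le q_0$ and large $p$, with constants $q_0>0$ and $\Delta'<1$.

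By Hermite expansion and the Cauchy–Schwarz inequality, it suffices to bound

$$\sum_{2m\le q_0^2p}c_m\,\mathbb E(e^{\mathsf T}e')^{2m},$$

where $c_m$ is the coefficient of $q^{2m}$ in $\Psi^n$ and $e'$ is an independent copy of $e$. All coefficients are nonnegative, so evaluating at $q^2=2m/p$ gives $c_m\le\exp(\Delta'm)(p/2m)^m$. Also

$$\mathbb E(e^{\mathsf T}e')^{2m}\le(2m-1)!!/p^m\le\sqrt2\,(2m/p)^m\exp(-m).$$

The sum is thus bounded by a convergent geometric series.

**Part (ii).** We first make three reductions.

1. Put $v=1-\sigma$ and $\lambda=\ell/t$. We may assume $\lambda\ge4v$ on the support of $\mathcal T$. This is clear if $\sigma=1$. If $\mathcal T=\delta_1$ and $\ell<4v$, raise $\sigma$ to $1-\ell/4$. Then $h-1=3\ell/4<\sqrt c$, so $\Delta$ stays below $1$. In particular, now $h>1$.
2. We may assume $\Delta>0$. Otherwise lower $\varepsilon$ until $0<\Delta<1$, and give the surplus outliers the inlier law.
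3. Take $\varepsilon_0\le\frac12$. Constant scores show that $c\Delta\ge((1-\varepsilon)\int h\,d\mathcal T-1)_+^2$. So $\lambda$ is bounded in terms of $c$ and $\mathcal T$. Below, $M$ depends only on these two.

Use the instance with $\kappa'=\kappa$, or the clean instance if $\varepsilon=0$. There are no outliers of the second kind, and $\int s^2d\nu=c\Delta$. Let $\varpi(t)$ be the probability of being an outlier given $t$. Then $\int\varpi\,d\nu=\varepsilon$ and $h-1-s=\varpi h$.

Write $u=q^2$ and $\Xi(u)=-\log(1-u)-u$. The kernel $\Psi_t$ is a mixture over the inlier or outlier status of the sample in two copies. By Mehler's formula, the pairs involving an outlier have positive kernels, bounded by $(1-u)^{-1/2}$. The inlier pair has kernel

$$\Psi_t^{\rm in}(q)=\frac{1}{2\sqrt{1-v^2u}}\Big[\exp\frac{\lambda q}{1+vq}+\exp\frac{-\lambda q}{1-vq}\Big]\ge1 .$$

For $0\le x<1$ we have $\frac1{1+x}\le1-x+x^2$ and $\frac1{1-x}\ge1+x+x^2$. So, with $y=\lambda|q|$, half the bracket is at most

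$$\exp(-\lambda vu)\cosh\big(y+y\min\{1,y^2/16\}\big).$$

The argument of the hyperbolic cosine is at most $a(y)=\operatorname{arccosh}\exp(y^2/2)$, as we check on three ranges:

- For $y\le\frac32$, $a'(y)^2=y^2/(1-\exp(-y^2))\ge1+y^2/2\ge(1+3y^2/16)^2$.
- For $\frac32\le y\le4$, $a(y)-y^2/2\ge0.66$, whereas $y+y^3/16-y^2/2=y(1-y/4)^2\le16/27$.
- For $y\ge4$, $2y\le y^2/2\le a(y)$.

Since $\lambda-v=h-1\ge3v$ and $\Xi(v^2u)\le v^2\Xi(u)$, it follows that

$$\log\Psi^{\rm in}_t(q)\le(h-1)^2\Big(\frac u2+\frac{\Xi(u)}{18}\Big). \tag{19}$$

Now condition on the scales. Let $\tilde{\mathbb P}$ be $\mathbb P$ restricted to the event that there are at most $2\varepsilon n$ outliers, which has probability tending to one. Let $\mathcal K(q)$ be the sum that defines $\prod_j\Psi_{t_j}(q)$, restricted to this event in both copies.

For $u\le\frac14$ we drop the restriction. The function $(\log\Psi_t-s^2u/2)/u^2$, with $s=(1-\varpi)h-1$, is smooth in $(\varpi,\lambda,v,u)$ on a compact set. It therefore exceeds its value at $\varpi=0$ by at most $M\varpi$.

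For $u>\frac14$ we use $\mathcal K(q)\le(1-u)^{-2\varepsilon n}\prod_j\Psi_{t_j}^{\rm in}(q)$. On this range $u\le M\,\Xi(u)$.

In both cases, (19), the bound $(h-1)^2\le s^2+M\varpi$ and the law of large numbers give, uniformly in $u$,

$$\frac1p\log\mathcal K(q)\le\Big(\frac\Delta2+o(1)\Big)u+\Big(\frac1{18}+M\varepsilon+o(1)\Big)\Xi(u).$$

Choose $\varepsilon_0$ with $M\varepsilon_0\le\frac16$. Then $\mathcal K(q)\le(1-q^2)^{-\Delta'p/2}$ for some $\Delta'<1$. This remains true with $n+\lfloor\eta'n\rfloor$ samples, for small $\eta'>0$.

The density of $e^{\mathsf T}e'$ is at most $\sqrt p\,(1-q^2)^{(p-3)/2}$. Hence

$$\mathbb E_{\mathbb P_0}\big(d\tilde{\mathbb P}/d\mathbb P_0\big)^2=O(\sqrt p). \tag{20}$$

To justify (20) although $A_t$ may have atoms, first apply Ornstein–Uhlenbeck smoothing with correlation $\varrho<1$. This replaces $q$ by $\varrho^2q$ and preserves the bound. Then let $\varrho\uparrow1$ and use weak lower semicontinuity of the norm.

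Suppose finally that $(\hat u^{\mathsf T}e)^2\ge\eta$ with probability at least $\eta>0$, along a subsequence. Compute $\hat u$ from $n$ samples, and average $(\hat u^{\mathsf T}x_j)^2/t_j$ over the $\lfloor\eta'n\rfloor$ extra ones. Under $\mathbb P$, this average is $1+(\hat u^{\mathsf T}e)^2\int s\,d\nu+o_p(1)$, and $\int s\,d\nu>0$. So it exceeds $1+\frac\eta2\int s\,d\nu$ with probability at least $\eta-o(1)$. Under $\mathbb P_0$, whatever the scales, it is a normalized chi-square variable, and the same event has exponentially small probability. By the Cauchy–Schwarz inequality, this contradicts (20). ∎

## 6. REFERENCES

[1] R. Couillet, "High dimensional robust classification: a random matrix analysis," *Proc. IEEE CAMSAP*, 2019.

[2] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, vol. 4, 1976.

[3] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

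[4] R. Couillet, F. Pascal, and J. W. Silverstein, "The random matrix regime of Maronna's M-estimator with elliptically distributed samples," *J. Multivar. Anal.*, vol. 139, 2015.

[5] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[6] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[7] J. Baik and J. W. Silverstein, "Eigenvalues of large sample covariance matrices of spiked population models," *J. Multivar. Anal.*, vol. 97, 2006.

[8] D. Hong, J. A. Fessler, and L. Balzano, "Optimally weighted PCA for high-dimensional heteroscedastic data," arXiv:1810.12862.

[9] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of robust M-estimators of covariance with outliers," arXiv:1503.01245.

[10] C. Louart and R. Couillet, "A concentration of measure and random matrix approach to large-dimensional robust statistics," *Ann. Appl. Probab.*, vol. 32, 2022.

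[11] H. Xu, C. Caramanis, and S. Mannor, "Principal component analysis with contaminated data: the high dimensional case," arXiv:1002.4658.

[12] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," *Proc. STOC*, 2017.

[13] I. Diakonikolas, D. M. Kane, J. C. H. Lee, and T. Pittas, "Clustering mixtures of bounded covariance distributions under optimal separation," arXiv:2312.11769.

[14] J. Ding, T. d'Orsi, Y. Hua, and D. Steurer, "Reaching Kesten-Stigum threshold in the stochastic block model under node corruptions," arXiv:2305.10227.

[15] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[16] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with 2+ε moments," *Ann. Probab.*, vol. 41, 2013.

[17] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci.*, vol. 110, 2013.

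[18] A. Montanari and S. Sen, "Semidefinite programs on sparse random graphs and their application to community detection," *Proc. STOC*, 2016.

[19] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *Proc. FOCS*, 2017.

[20] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[21] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: spiked random matrix models," *Ann. Statist.*, vol. 46, 2018.

[22] C. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan, "The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination," arXiv:2307.10273.

[23] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

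[24] H. Jia and A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594.
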